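# The Price of Policy Convergence in Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*—The performance bound for approximate policy iteration improves by the horizon $H=1/(1-\alpha)$ when the policies converge, and this has motivated evaluation methods that cannot oscillate. We determine what such a guarantee costs, for finite discounted problems with greedy policy improvement and $s\ge2$ linear features whose span contains the constants. Among evaluation methods that terminate on all such problems, the smallest worst-case ratio of sup-norm evaluation error to best-fit error is of order $H\min\{s,H\}$. For hard aggregation features it is exactly $H$. The lower bounds come from cycles of policies that persist under every sufficiently accurate evaluation. We also consider deterministic methods that see only the costs and transition probabilities of the current policy. For large $H$ and a suitable set of at most $H^4$ features, each such method that always terminates loses at least a constant times $H^3\epsilon$ on some problem whose policy costs all lie within $\epsilon$ of the feature space. Best-fit evaluation, which may oscillate, asymptotically loses at most $2H^2\epsilon$.**

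## I. Introduction

We consider Markovian decision problems with finitely many states and controls, discount factor $\alpha\in(0,1)$, and horizon $H=1/(1-\alpha)$. Approximate policy iteration replaces the cost vector $J_\mu$ of the current policy by a vector in a subspace $S=\{\Phi r\mid r\in\Re^s\}$, and then moves to a policy that is greedy for that vector.

Let $\|\cdot\|$ be the sup-norm and $J^*$ the optimal cost vector. If every evaluation has error at most $\delta$, the generated policies satisfy

$$\limsup_{k\to\infty}\|J_{\mu^k}-J^*\|\le 2\alpha H^2\delta \tag{1}$$

([BeT96], Prop. 6.2). If the method terminates with a policy $\bar\mu$, then

$$\|J_{\bar\mu}-J^*\|\le 2\alpha H\delta. \tag{2}$$

Bertsekas [Ber10] proves (2), views it as an argument for methods with guaranteed policy convergence, and shows that a monotonicity condition provides such a guarantee (see also [Ber11]).

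The value of $\delta$, however, depends on the method. The least possible error in evaluating $\mu$ is

$$\epsilon(\mu)=\min_{y\in S}\|y-J_\mu\|.$$

Best-fit evaluation attains this error, but it may oscillate. The natural way to improve on [Ber10] would be a convergent method whose error is within a constant factor of $\epsilon(\mu)$. We show that no such method exists, and we find the best possible order of the factor.

(a) For hard aggregation features, the best factor of a convergent method is exactly $H$. This cancels the gain from (1) to (2).

(b) For $s\ge2$ general features whose span contains the constants, the best worst-case factor is of order $H\min\{s,H\}$. Thus convergence can cost much more in $\delta$ than it gains in the bound.

(c) For memoryless methods, which include all those of [Ber10], the policies themselves suffer. For large $H$ and at most $H^4$ features, each convergent memoryless method can stop with a loss of at least a constant times $H^3\max_\mu\epsilon(\mu)$.

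The earlier negative results that we know concern particular errors or particular algorithms. The bound (1) is tight for adversarially chosen errors ([BeT96], Example 6.4). Losses quadratic in $H$ occur under aggregation for approximate value iteration [TsV96], [Van06], and for regression-based policy iteration [Rus20]. Oscillations of standard methods are exhibited in [BeT96], [Ber10], and [YoS20]. The cycles constructed here persist under all errors up to a given size, including errors chosen by the algorithm in order to escape. Approximation factors for evaluating a single policy are studied in [YuB10], [MPW20], and [AJS23]. There the obstacle is the projected equation or limited data, whereas our lower bounds apply even when $J_\mu$ is known exactly.

On the positive side, convergent methods based on Bellman inequalities have been given by Petrik and Zilberstein [PeZ11] and by Eshwar et al. [ETB25]. One of our upper bounds uses their mechanism. Bounds linear in $H$ can be obtained by using nonstationary policies [ScL12] or by changing a control only when improvement is certain [WGK22]. Those two approaches lie outside the scheme considered here.

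Section II defines the class of methods. Section III constructs the persistent cycles, and Section IV gives matching upper bounds. Section V treats the performance of the terminal policy.

## II. Approximate Policy Iteration

For $y\in\Re^n$, the Q-factor of control $u$ at state $i$ is

$$g(i,u)+\alpha\sum_{j=1}^n p_{ij}(u)\,y(j).$$

A policy is *greedy* for $y$ if it minimizes the Q-factor at every state. We write $T_\mu y=g_\mu+\alpha P_\mu y$. The vector of ones is $\mathbf 1$, and $\mathbb I\{\cdot\}$ denotes an indicator. We assume throughout that $\mathbf 1\in S$. Adding $\mathbf 1$ to a subspace does not change its set of greedy policies.

At iteration $k$, an *evaluation method* supplies a vector $y_k\in S$ for the current policy $\mu^k$. The algorithm terminates if $\mu^k$ is greedy for $y_k$. Otherwise it continues with a policy $\mu^{k+1}$ that is greedy for $y_k$. The evaluation method may use the whole model and the whole history, with unlimited computation. We distinguish three properties.

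(a) The method has *factor* $C$ if it always satisfies $\|y_k-J_{\mu^k}\|\le C\,\epsilon(\mu^k)$.

(b) It is *convergent* on a class of problems if the algorithm terminates on each of them, from every initial policy.

(c) It is *memoryless* if, for given $\alpha$ and $S$, the vector $y_k$ is a function of $(g_{\mu^k},P_{\mu^k})$ alone. The function may be nonlinear and discontinuous.

Let $C(s,\alpha)$ be the infimum of the factors of methods that are convergent on all problems with discount factor $\alpha$ and $\dim S\le s$.

We will use the following case of Prop. 1 of [Ber10]. If $M:\Re^n\to S$ is monotone and independent of the policy, and each $MT_\mu$ is a contraction, then evaluation by the solution of

$$y=MT_\mu y \tag{3}$$

leads to termination. Methods of this form are memoryless.

## III. Persistent Policy Oscillations

We say that distinct policies $\mu_0,\dots,\mu_{m-1}$, with $m\ge2$ and indices taken modulo $m$, form a *$\delta$-persistent cycle* if $\mu_{k+1}$ is the only greedy policy for every $y\in S$ with $\|y-J_{\mu_k}\|\le\delta$. In terms of the greedy partition of [Ber10], all accurate evaluations of $\mu_k$ lie in the region of $\mu_{k+1}$. If $\epsilon(\mu_k)=\epsilon>0$ for all $k$, then no method with factor at most $\delta/\epsilon$ terminates from $\mu_0$.

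Both examples below contain pairs of states with equal features and unequal costs, a device familiar from [TsV96] and [Van06].

**Example 1:** The states are $(a,z)$ with $a,z\in\{-1,1\}$, and $S$ consists of the vectors that depend only on $a$. The cost at $(a,z)$ is $z$ under either of two controls. Control $+$ leads to $(a,1)$. Control $-$ leads to $(a,-1)$ with probability $1-\gamma$ and to $(-a,-1)$ with probability $\gamma\in(0,1)$. For $y\in S$, control $-$ is therefore strictly preferred when $y(a)>y(-a)$, and control $+$ when $y(a)<y(-a)$.

Consider the two policies that use $+$ in one group of states and $-$ in the other. Their costs are $z+V_+$ in the first group and $z+V_-$ in the second, where

$$V_+=\alpha(1+V_+),\qquad V_-=\alpha\big(-1+(1-\gamma)V_-+\gamma V_+\big).$$

Both policies have $\epsilon(\mu)=1$, and $V_+-V_-=2\alpha/(1-\alpha+\alpha\gamma)$.

An evaluation with error at most $\delta$ is at least $V_++1-\delta$ on the first group and at most $V_--1+\delta$ on the second. Hence the groups exchange controls whenever

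$$\delta<1+\frac{\alpha}{1-\alpha+\alpha\gamma}.$$

The right side tends to $H$ as $\gamma\to0$. We thus obtain a $\delta$-persistent cycle for every $\delta<H$.

To go beyond $H$, we use $m$ copies of a longer oscillation. In each copy the general level of cost rises by one unit per iteration and then collapses. The copies are out of phase and share their features. As a result, an error that alters a decision within a copy must be of order $m$ somewhere.

**Example 2:** Let $\beta=1-\alpha$ and $\epsilon=2\beta/\alpha$, and let $m$ be an integer with

$$25\le m\le \alpha H/24. \tag{4}$$

Write $[x]$ for the residue of $x$ modulo $m$ in $Z=\{0,\dots,m-1\}$. For $t,b,j\in Z$, define

$$d_t(b)=\begin{cases}3&\text{if } b=[t+1],\\ 1&\text{if } b=t,\\ 0&\text{otherwise,}\end{cases}\qquad \omega_{bj}=\begin{cases}b-j&\text{if } j\le b,\\ m/2&\text{if } (b,j)=(0,m-1),\\ m&\text{otherwise,}\end{cases}$$

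and

$$v_t(b)=t-d_t(b),\qquad f_{bj}=v_j(b)-4\,\mathbb I\{j=b\}.$$

The states are $(a,b,z)$ with $a,b\in Z$ and $z\in\{0,1\}$, and the controls are $j\in Z$. From $(a,b,z)$:

- Control $j\ne b$ leads to $(a,j,0)$ with probability $24\beta\omega_{bj}/\alpha$, which is at most 1 by (4). Otherwise it leads to $(a,b,0)$.
- Control $j=b$ leads to $(a,b,1)$.

The cost of control $j$ is

$$2\epsilon z+\beta f_{bj}+24\beta\,\omega_{bj}\big(v_j(b)-v_j(j)\big).$$

For $k\in Z$, let $\mu_k$ use control $[k-a]$ at every state of copy $a$. The features are

$$x_k(a,b,z)=v_{[k-a]}(b),$$

and $S$ is the span of $x_0,\dots,x_{m-1}$. Indices of policies, features, coefficients, and copies are taken modulo $m$.

**Proposition 1.** *In Example 2:*

*(a) We have $\dim S=m$, $\mathbf 1\in S$, $J_{\mu_k}(a,b,z)=x_k(a,b,z)+2\epsilon z$, and $\epsilon(\mu_k)=\epsilon$.*

*(b) For each $k$, every $y\in S$ has the form*

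$$y=x_k+\lambda\mathbf 1+\sum_{l\in Z}r_lx_l,\qquad \sum_{l\in Z} r_l=0. \tag{5}$$

*If $\max_l|r_l|\le1/512$, then $\mu_{k+1}$ is the only greedy policy for $y$.*

*(c) The policies $\mu_0,\dots,\mu_{m-1}$ form a $\delta$-persistent cycle with*

$$\delta=\frac m{1024}=\frac{\alpha mH}{2048}\,\epsilon .$$

*Proof:* (a) We have $\sum_kx_k=\sigma\mathbf 1$ with $\sigma=m(m-1)/2-4\neq0$. This gives $\mathbf 1\in S$ and the representation (5).

Let $o_a$ denote the state $(a,[-a],0)$. Since $x_l(o_a)=[l-a]-d_l(0)$, we have

$$x_l(o_{a+1})-x_l(o_a)=m\,\mathbb I\{l=a\}-1. \tag{6}$$

If a linear combination of the $x_l$ vanishes, (6) forces its coefficients to be equal, and $\sigma\ne0$ forces them to be zero. Hence $\dim S=m$.

Next we verify Bellman's equation for the stated cost vector. Let $t=[k-a]$. If $t\ne b$, the one-stage cost plus the discounted future cost is

$$2\epsilon z+\beta v_t(b)+24\beta\omega_{bt}\big(v_t(b)-v_t(t)\big)+\alpha v_t(b)+24\beta\omega_{bt}\big(v_t(t)-v_t(b)\big).$$

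If $t=b$, it is $2\epsilon z+\beta v_t(b)-4\beta+\alpha\big(v_t(b)+2\epsilon\big)$. Both expressions equal $v_t(b)+2\epsilon z$, as required.

Vectors in $S$ do not depend on $z$, so $\epsilon(\mu_k)\ge\epsilon$. The vector $x_k+\epsilon\mathbf 1$ attains this error.

(b) Fix a state $(a,b,z)$ and put

$$t=[k-a],\qquad u=[t+1],\qquad b^-=[b-1].$$

We must show that $u$ is the only minimizing control. We abbreviate $\omega_{bj}$ and $f_{bj}$ to $\omega_j$ and $f_j$, and we omit the argument $z$ from vectors in $S$.

Let $e=y-x_k$. By (5), $e(a,j)$ equals $-3r_{a+j-1}-r_{a+j}$ plus a term independent of $j$. Thus $|e(a,j)-e(a,b)|\le 1/64$. The Q-factor of control $j$ is $2\epsilon z+\alpha y(a,b)+\beta q_j$, where

$$q_j=f_j+24\,\omega_j\big(c_j+e(a,j)-e(a,b)\big),$$

$$c_j=1-d_j(b)+d_t(b)-d_t(j).$$

Fix $j\ne u$, and set $W=\omega_j+\omega_u$ and $\Delta=\omega_jc_j-\omega_uc_u$. Then

$$q_j-q_u\ \ge\ f_j-f_u+24\Delta-\tfrac38W. \tag{7}$$

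The following facts come from the definitions.

(F1) We have $\omega_b=0$ and $1\le\omega_i\le m$ for $i\ne b$. Hence $1\le W\le2m$.

(F2) If $i\notin\{b,b^-\}$, then $\omega_i\ge2\omega_{b^-}$.

(F3) If $i\le m-2$ and $i+1\ne b$, then $\omega_i\le2\omega_{i+1}$.

(F4) We have $i-5\le f_i\le i$ for all $i$, and $u-j\le2W$. For the last inequality, suppose $j<u$. If $u\le b$ then $\omega_j\ge u-j$, while if $u>b$ then $\omega_u\ge m/2$.

(F5) We have $c_t=0$. If $u\ne b$, then $d_t(b)\le1$ and $c_u\le d_t(b)-2\le-1$. In all cases $\omega_uc_u\le0$.

*Case 1: $j=t=m-1$.* Here $u=0$, $\Delta\ge0$, and $f_j-f_u\ge m-6$. The right side of (7) is at least $m/4-6>0$.

*Case 2: $j=t\le m-2$ and $u=b$.* Here $W=1$, $\Delta=0$, $f_j=t-3$, and $f_u=t-4$. The right side of (7) is $5/8$.

*Case 3: all remaining possibilities.* It suffices to prove $\Delta\ge W/3$, since (7), (F1), and (F4) then give

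$$q_j-q_u\ge-(2W+5)+8W-\tfrac38W>0 .$$

If $u=b$, then $t=b^-$ and $j\notin\{b,b^-\}$. So $c_j=4$ and $\Delta=4W$. If $u\ne b$, then $t\neq b^-$, $c_u\le-1$, and one of the following holds.

- $j=b$. Then $\omega_j=0$ and $\Delta\ge\omega_u=W$.
- $j=t\le m-2$. Then $c_j=0$, and $\Delta\ge\omega_u\ge W/3$ by (F3).
- $j=b^-$. Then $j\notin\{t,u\}$, so $c_j=d_t(b)-2$. Since $u\notin\{b,b^-\}$, (F2) and (F5) give $\Delta\ge(2-d_t(b))(\omega_u-\omega_j)\ge\omega_u-\omega_j\ge W/3$.
- $j\notin\{b,t,b^-\}$. Then $c_j=1+d_t(b)\ge1$ and $\Delta\ge W$.

Thus $q_j>q_u$ for every $j\ne u$.

(c) Let $y\in S$ satisfy $\|y-J_{\mu_k}\|\le m/1024$, and let $e=y-x_k$. By part (a), $|e(o_a)|\le m/1024$ for all $a$. By (5) and (6),

$$e(o_{a+1})-e(o_a)=m\,r_a. \tag{8}$$

Hence $|r_a|\le1/512$ for all $a$, and part (b) applies. $\square$

Consecutive cost vectors in this cycle are at least $m-4$ apart. So evaluations accurate to $m/1024$ cannot converge as vectors either, and Prop. 1 also applies to methods that promise only asymptotic convergence of $y_k$.

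## IV. Accuracy Attainable with Policy Convergence

We now show that the two examples cannot be substantially improved. In *hard aggregation*, $S$ consists of the vectors that are constant on each group of a partition of the states.

**Proposition 2.** *For every $\alpha\in(0,1)$, the smallest factor of a method that is convergent on all hard aggregation problems is $H$.*

*Proof:* Example 1 excludes every factor below $H$. For the upper bound, let $MJ$ equal, on each group, the average of the largest and smallest components of $J$ in that group. The mapping $M$ is monotone and sup-norm nonexpansive, so evaluation by (3) is convergent. Since $MJ_\mu$ is a best fit to $J_\mu$,

$$\|y-J_\mu\|\le\|MT_\mu y-MT_\mu J_\mu\|+\|MJ_\mu-J_\mu\|\le\alpha\|y-J_\mu\|+\epsilon(\mu).$$

Hence $\|y-J_\mu\|\le H\epsilon(\mu)$. $\square$

For hard aggregation, then, no convergent method has a better factor than the best one of the form (3). Moreover, (2) with $\delta=H\epsilon$ coincides with (1) with $\delta=\epsilon$.

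For general features we use two methods. The first combines the Bellman inequality mechanism of [PeZ11] and [ETB25], the shift argument of de Farias and Van Roy [DeV03], and a barycentric spanner [AwK04]. The second keeps the previous evaluation whenever it is still accurate enough.

**Proposition 3.** *For all $s\ge2$ and $\alpha\in(0,1)$,*

$$10^{-5}\,H\min\{s,H\}\ \le\ C(s,\alpha)\ \le\ 2H\min\{s,H\}.$$

*The factor $2sH$ is achieved by a memoryless convergent method. The factor $(1+\alpha^2)H^2$ is achieved by a convergent method that remembers only its previous evaluation.*

*Proof:* Let $L=\min\{s,H\}$. If $L\le10^5$, the lower bound follows from Example 1. Otherwise $m=\lfloor L/25\rfloor$ satisfies (4) and $L/26\le m\le s$. Prop. 1 then gives

$$C(s,\alpha)\ge\alpha mH/2048\ge10^{-5}HL .$$

*The factor $2sH$.* We may assume that $\Phi$ has rank $s$. Choose states $i_1,\dots,i_s$ whose rows of $\Phi$ have the largest absolute determinant. By Cramer's rule, every row of $\Phi$ is a combination of these rows with coefficients in $[-1,1]$. Writing $\ell(y)=y(i_1)+\dots+y(i_s)$, we obtain

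$$\|h\|\le\ell(h)\qquad\text{for all } h\in S \text{ with } h\ge0. \tag{9}$$

Order $S$ lexicographically by $\big(\ell(y),y(i_1),\dots,y(i_s)\big)$. This is a total order. Evaluate $\mu$ by the least element of

$$F_\mu=\{y\in S\mid y\ge T_\mu y\}.$$

To see that this element exists and to bound its error, let $x$ be a best fit to $J_\mu$ and let $\kappa=(1+\alpha)H\epsilon(\mu)$. Since $T_\mu x\le x+(1+\alpha)\epsilon(\mu)\mathbf 1$, we have $x+\kappa\mathbf 1\in F_\mu$.

Take any $y\in F_\mu$ with $\ell(y)\le\ell(x+\kappa\mathbf 1)$. Iterating $T_\mu$ gives $y\ge J_\mu$. The vector $h=y-x+\epsilon(\mu)\mathbf 1$ lies in $S$ and satisfies $0\le y-J_\mu\le h$. By (9),

$$\|y-J_\mu\|\le\ell(h)\le s\big(\kappa+\epsilon(\mu)\big)=2sH\epsilon(\mu).$$

The set of such $y$ is therefore nonempty and compact. So the least element exists and obeys this bound.

Since $T_{\mu^{k+1}}y_k\le T_{\mu^k}y_k\le y_k$, we have $y_k\in F_{\mu^{k+1}}$. Thus $\{y_k\}$ is nonincreasing in our order. It takes finitely many values, so if the algorithm has not stopped earlier, then $y_{k+1}=y_k$ for some $k$. At that point $\mu^{k+1}$ is greedy for $y_{k+1}$, and the algorithm terminates.

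*The factor $C=(1+\alpha^2)H^2=1+2\alpha H^2$.* Set $y_k=y_{k-1}$ if $k\ge1$ and

$$\|y_{k-1}-J_{\mu^k}\|\le C\epsilon(\mu^k). \tag{10}$$

Otherwise let $y_k$ be a best fit to $J_{\mu^k}$. This method has factor $C$. It terminates as soon as (10) holds, because $\mu^k$ is greedy for $y_{k-1}$.

Suppose it never terminates. Then all evaluations are best fits. After some iteration, only policies that recur infinitely often are generated. Let $\bar\epsilon$ be the largest value of $\epsilon(\mu)$ among them. By (1), applied to the tail of the sequence, each of these policies satisfies $0\le J_\mu-J^*\le2\alpha H^2\bar\epsilon\,\mathbf 1$. At a sufficiently late $k$ with $\epsilon(\mu^k)=\bar\epsilon$, we have

$$\|y_{k-1}-J_{\mu^k}\|\le\bar\epsilon+\|J_{\mu^{k-1}}-J_{\mu^k}\|\le(1+2\alpha H^2)\bar\epsilon .$$

This is (10), a contradiction. $\square$

## V. Performance of the Terminal Policy

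Prop. 3 limits what can be deduced from (2). It leaves open the possibility that a convergent method makes only harmless errors. We now exclude this for memoryless methods.

The idea is to add probe states to Example 2. Any evaluation that breaks the cycle must misjudge some probe relative to its successor. We then offer a self-loop at that probe, in a second problem where the method must repeat the same evaluation.

**Proposition 4.** *Let $H\ge2000$. There are a finite state space and a subspace $S$, with $\mathbf 1\in S$ and $\dim S\le H^4$, that have the following property. Consider any memoryless method that is convergent on all problems with this state space, subspace, and discount factor. On some such problem with exactly two policies, and from some initial policy, it terminates with a policy $\bar\mu$ satisfying*

$$\|J_{\bar\mu}-J^*\|\ \ge\ 10^{-6}H^3\max_\mu\epsilon(\mu)\ >\ 0 .$$

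*On the same problem, best-fit evaluation terminates with the optimal policy.*

*Proof:* Take Example 2 with $m=\lfloor H/25\rfloor$, which satisfies (4) and $m\ge H/26$. Put

$$G_0=\frac{\alpha m}{6144},\qquad D=\alpha HG_0,\qquad N=\lceil D/\epsilon\rceil .$$

*Step 1: the probes.* For $a\in Z$ and $\nu=1,\dots,N$, add a state $p_{a\nu}$, to which no state leads. It has two controls:

- Control 0 leads to $o_{a+1}$ at cost $g_0=\beta\sigma/m-\alpha/2$.
- Control 1 leads to $o_a$ at cost $g_0+\alpha(m/2-1)$.

Extend $\mu_k$ by using control 1 at $p_{a\nu}$ exactly when $k=a+1$. Extend $x_k$ by setting it equal to $J_{\mu_k}$ at the probes. By (6),

$$x_k(p_{a\nu})=g_0+\alpha x_k(o_{a+1})+\frac{\alpha m}2\,\mathbb I\{k=a+1\}. \tag{11}$$

The choice of $g_0$ preserves the identity $\sum_kx_k=\sigma\mathbf 1$.

Let $V$ consist of the vectors $w$ that vanish on the original states and satisfy $\sum_\nu w(p_{a\nu})=0$ for every $a$. Let $S$ be the span of $V$ and the $x_k$. Then $\mathbf 1\in S$, $\dim S=mN\le H^4$, and $\epsilon(\mu_k)=\epsilon$. Every $y\in S$ is the sum of a vector of the form (5) and an element of $V$.

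By (6) and (8), the Q-factor of control 1 at $p_{a\nu}$ minus that of control 0 is

$$\alpha m\big(\tfrac12-\mathbb I\{k=a\}-r_a\big).$$

The Q-factors at the original states do not involve the probes. Hence $\mu_{k+1}$ is still the only greedy policy whenever $\max_l|r_l|\le1/512$.

The method terminates from $\mu_0$. So for some $k$, its evaluation $y$ of $\mu=\mu_k$ has

$$\rho:=\max_l|r_l|>1/512 .$$

*Step 2: a misjudged probe.* Let $e=y-x_k$. This agrees with $y-J_\mu$ at the probes and at the states $o_a$. For a probe $p$ with successor $o(p)$ under $\mu$, define

$$\Gamma(p)=e(p)-e(o(p)).$$

Let $\Gamma_a$ be the average of $\Gamma(p_{a\nu})$ over $\nu$, and let $\tilde e=\sum_lr_lx_l$. The constant term and the $V$-component of $e$ contribute nothing to $\Gamma_a$. From (8), (11), and $\sum_lr_l=0$,

$$\Gamma_a=\frac{\alpha m}2\,r_{a+1}-\beta\,\tilde e(o_{a+1})+m\,r_a\,\mathbb I\{k=a+1\}.$$

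Since $|x_l(o_a)|\le m$, condition (4) gives $\beta|\tilde e(o_a)|\le\beta m^2\rho\le\alpha m\rho/24$.

Put $G=\max_a|\Gamma_a|$ and $\tau=2G/(\alpha m)+\rho/12$. The formula for $\Gamma_a$ yields $|r_l|\le\tau$ for $l\ne k$, and

$$|r_k|\le\tau+\frac2\alpha|r_{k-1}|\le4\tau .$$

Therefore $\rho\le8G/(\alpha m)+\rho/3$, so $G\ge\alpha m\rho/12>G_0$. Consequently some probe $p$ has $|\Gamma(p)|>G_0$. Let $\theta\in\{-1,1\}$ be the sign of $\Gamma(p)$.

*Step 3: the two-policy problem.* Delete all controls not used by $\mu$. At $p$, add a control that stays at $p$ at cost $\beta\big(J_\mu(p)-\theta D\big)$, and let $\mu'$ be the policy that uses it. No other state leads to $p$, so

$$J_{\mu'}=J_\mu-\theta D\,\mathbf 1_p,$$

where $\mathbf 1_p$ is the indicator vector of $p$. Subtracting $1/N$ from $\mathbf 1_p$ at each of the $N$ probes with the same index $a$ gives a vector in $V$. Hence

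$$\epsilon(\mu)=\epsilon,\qquad \epsilon(\mu')\le\epsilon+D/N\le2\epsilon .$$

The method is memoryless, so it again evaluates $\mu$ by $y$. For this vector, the Q-factor of the self-loop minus that of $\mu(p)$ is

$$\beta\big(J_\mu(p)-\theta D\big)+\alpha\big(J_\mu(p)+e(p)\big)-\big(J_\mu(p)+\alpha e(o(p))\big)=\alpha\big(\Gamma(p)-\theta G_0\big).$$

This number is nonzero and has sign $\theta$. Start the algorithm at $\mu$.

- If $\theta=1$, it terminates at once with $\mu$, although $\mu'$ is better by $D$ at $p$.
- If $\theta=-1$, it cannot terminate with $\mu$. Being convergent, it terminates with $\mu'$, which is worse than $\mu$ by $D$ at $p$.

In both cases the loss is $D$, and

$$\frac D{2\epsilon}=\frac{\alpha^3mH^2}{24576}\ge10^{-6}H^3 .$$

Finally, the same difference of Q-factors equals $-\theta\beta D$ at $J_\mu$ and $-\theta D$ at $J_{\mu'}$. Replacing either vector by a best fit changes the difference by at most $4\alpha\epsilon=8\beta$. Since $D>8$, the sign is unchanged. Best-fit evaluation therefore selects the optimal policy from either start and terminates with it. $\square$

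The proof uses termination on the enlarged Example 2, where only the policies of the cycle are claimed to have costs close to $S$. Thus Prop. 4 concerns methods with an unconditional guarantee of convergence. These include the methods (3) with $M$ monotone and sup-norm nonexpansive, and the first method of Prop. 3.

## VI. Conclusions

With greedy policy improvement, oscillation can always be removed by changing the evaluation step. In the worst case, doing so inflates the evaluation error by exactly $H$ for hard aggregation, and by the order of $H\min\{s,H\}$ for general features. For memoryless methods with polynomially many features, it raises the worst-case loss from quadratic to at least cubic in the horizon. These findings favor remedies that modify the improvement step, such as that of [WGK22].

The constants in Props. 3 and 4 are far from optimized, and the results describe orders of growth rather than typical behavior. Two questions remain open for memoryless convergent methods. One is whether their factor can be bounded independently of $s$, as it can when one vector of memory is allowed. The other is their exact worst-case loss, for which Prop. 3 and (2) give the upper bound $4\alpha sH^2\max_\mu\epsilon(\mu)$.
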